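# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR KIWIEL'S VARIABLE METRIC METHOD OF CENTRES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $f$ and $h$ be locally Lipschitz functions, and let $f$ be minimized over $S=\{x\in\mathbb R^N: h(x)\le 0\}$. For this problem Kiwiel (1981) proposed a feasible descent method that stores a bounded number of gradients and aggregates the others. His Theorem 5.1 concerns infinite runs with bounded gradients and a fixed tolerance $\varepsilon_0>0$. It states that the accumulation points are feasible and $\varepsilon_0$-stationary, and that they form a closed connected set on which $f$ is constant.

We give a short proof of this theorem. It needs no bound on the gradients, and it shows that the whole sequence converges unless the objective values tend to $-\infty$. Like the original proof, it uses two properties of the implementation. The metrics are uniformly bounded, uniformly positive definite and monotone between resets, as Kiwiel's update ensures. No gradient is stored forever, as his suggested rule of deleting the oldest one ensures. The second property is tacit in (Kiwiel 1981), and we show that the theorem is false without it.

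The original proof, the only one we know for this algorithm, has eight parts. It argues by contradiction along a subsequence, constructs long blocks of iterations near an accumulation point, and fits their length to a perturbed nonlinear recursion. We replace all this by one observation: *the trial steps, null steps included, have finite total length.* It follows that all reset tests but one eventually cease to act, and the remaining test certifies approximate stationarity. One then has only to see that resets never cease, which takes the expansion of one square.

Several ingredients are known. The descent inequality in part (A) below is in (Kiwiel 1981), where it serves to show that the steps tend to zero, and our part (B) corresponds to his part (C). Summing a descent inequality to bound the length of a path is a standard device; see, e.g., (Kiwiel 2007). The estimate along a segment in our part (C) goes back to Wolfe (1975). The later analyses in (Kiwiel 1983; Kiwiel 1985) concern other aggregation methods. Short proofs for related methods are given by Maleknia and Soleimani-damaneh (2023) and Grimmer and Jia (2023). For fixed tolerances their descent steps have a minimum length, whereas here such steps may be arbitrarily short.

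Sec. 2 fixes the notation, sec. 3 restates the algorithm, and sec. 4 discusses the two properties. The proof is in sec. 5 and the counterexample in sec. 6.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

For a symmetric positive definite matrix $H$ we write $\langle u,v\rangle_H=\langle Hu,v\rangle$ and $|u|_H^2=\langle u,u\rangle_H$. The relation $H\preceq H'$ means that $H'-H$ is positive semidefinite. Distances are Euclidean. We regard $f$ as defined on $\mathbb R^N$; Remark 5.3 covers the case where it can be evaluated only on $S$.

The only result we quote is the following (Clarke 1975). The generalized gradient $\partial F(x)$ of a locally Lipschitz function $F$ is nonempty, convex and compact, and

$$\operatorname{dist}(q^k,\partial F(x))\to0\quad\text{whenever } z^k\to x \text{ and } q^k\in\partial F(z^k).\tag{2.1}$$

For $x\in S$ define the convex compact set

$$M(x)=\begin{cases}\partial f(x)&\text{if }h(x)<0,\\ \operatorname{conv}(\partial f(x)\cup\partial h(x))&\text{if }h(x)=0.\end{cases}$$

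The point $x$ is *$\varepsilon_0$-stationary* if $\operatorname{dist}(0,M(x))\le\varepsilon_0$.

The algorithm has access to selections $g_f(y)\in\partial f(y)$ and $g_h(y)\in\partial h(y)$. It keeps a list, the *bundle*, of elements $(y,g)$. Each is either an *$f$-element*, with $g=g_f(y)$, or an *$h$-element*, with $g=g_h(y)$. The *error* of an element at $x\in S$ is

$$\alpha(x,y)=\begin{cases}|f(x)-f(y)-\langle g,x-y\rangle|&\text{for an $f$-element},\\ |h(y)+\langle g,x-y\rangle|&\text{for an $h$-element}.\end{cases}\tag{2.2}$$

Given a nonempty finite set $P$ of pairs $(g,\alpha)\in\mathbb R^N\times\mathbb R_+$, let $Q(H,P)$ be the problem

$$\text{minimize }\ \tfrac12|p|_H^2+e\ \text{ over }(p,e)\in\operatorname{conv}P.$$

A pair $(p,e)\in\operatorname{conv}P$ solves this convex problem if and only if

$$\langle g,p\rangle_H+\alpha\ge|p|_H^2+e\quad\text{for all }(g,\alpha)\in P.\tag{2.3}$$

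This is the dual form of Kiwiel's direction finding problem, which minimizes $\frac12|d|^2_{H^{-1}}+v$ subject to $-\alpha+\langle g,d\rangle\le v$ for $(g,\alpha)\in P$. Indeed, (2.3) says that $d=-Hp$, $v=-|p|_H^2-e$ is feasible. Its value $-\frac12|p|_H^2-e$ is optimal, because every feasible $(d',v')$ satisfies $v'\ge\langle p,d'\rangle-e$.

## 3. THE ALGORITHM

We keep Kiwiel's numbering of the steps, use the dual form of his subproblems, and write $y^k$ for his $y_R^k$.

The parameters are positive numbers $m_a,m_c,m_L,m_R,\varepsilon_0,\bar\kappa$ with $m_L<m_R<1$, and a bundle capacity $\bar M_g\ge1$. The method starts from $x^0\in S$, a symmetric positive definite $H_0$, a number $s^0>0$ and an empty bundle, with $p^0=g_f(x^0)\neq0$, $e^0=a^0=0$ and $\kappa^0=\bar\kappa$. Iteration $k=0,1,\dots$ uses

$$d^k=-H_kp^k,\qquad v^k=-|p^k|_{H_k}^2-e^k.\tag{3.1}$$

**Step 1 (line search).** Find $0\le t_L^k\le t_R^k$ for which $x^{k+1}=x^k+t_L^kd^k$, $y^k=x^k+t_R^kd^k$ and

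$$g^k=\begin{cases}g_f(y^k)&\text{if }f(y^k)-f(x^k)\ge h(y^k),\\ g_h(y^k)&\text{otherwise}\end{cases}\tag{3.2}$$

satisfy

$$|y^k-x^{k+1}|\le\begin{cases}\kappa^k|x^{k+1}-x^k|&\text{if }t_L^k>0\ \text{(serious step)},\\ \kappa^ks^k&\text{if }t_L^k=0\ \text{(null step)},\end{cases}\tag{3.3}$$

$$\max\{f(x^{k+1})-f(x^k),\,h(x^{k+1})\}\le m_Lt_L^kv^k,\tag{3.4}$$

$$-\alpha(x^{k+1},y^k)+\langle g^k,d^k\rangle\ge m_Rv^k.\tag{3.5}$$

**Step 2.** After a null step put $s^{k+1}=s^k$ and $\kappa^{k+1}=\kappa^k/2$. After a serious step put $s^{k+1}=|x^{k+1}-x^k|$ and $\kappa^{k+1}=\bar\kappa$. In both cases put $a^{k+1}=a^k+|y^k-x^k|$.

**Step 3 (bundle augmentation).** If the bundle has $\bar M_g$ elements, remove one, for instance the oldest. Append $(y^k,g^k)$. Below, $P$ denotes the set of pairs $(g,\alpha(x^{k+1},y))$ with $(y,g)$ in the current bundle. Let $\alpha_p^k$ be the arithmetic mean of the errors at $x^{k+1}$ of the bundle elements.

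**Step 4 (reset tests).** Go to Step 8 if $f(x^k)-f(x^{k+1})\ge m_c|v^k|$ or $a^{k+1}>m_a|v^k|$.

**Step 5 (direction finding).** Let $(\hat p^k,\hat e^k)$ solve $Q(H_k,P\cup\{(p^k,\alpha_p^k)\})$, and put $\hat v^k=-|\hat p^k|_{H_k}^2-\hat e^k$.

**Step 6 (reset tests).** Go to Step 8 if $|\hat p^k|\le\varepsilon_0$ or $a^{k+1}\ge m_a|\hat v^k|$.

**Step 7.** Put $(p^{k+1},e^{k+1})=(\hat p^k,\hat e^k)$, obtain $H_{k+1}$ from $H_k$ as in sec. 4, and begin iteration $k+1$.

**Step 8 (reset).** Let $H=I$ if the metric is due for reinitialization, and $H=H_k$ otherwise. Let $(p,e)$ solve $Q(H,P)$.

- If $|p|>\varepsilon_0$, put $(p^{k+1},e^{k+1})=(p,e)$ and $a^{k+1}=0$, obtain $H_{k+1}$ from $H$, and begin iteration $k+1$.
- If $|p|\le\varepsilon_0$ and the only gradient in the bundle is $g_f(x^{k+1})$, stop.
- Otherwise remove the oldest element, insert $(x^{k+1},g_f(x^{k+1}))$ if the bundle has become empty, and repeat Step 8.

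An iteration that reaches Step 8 is called a *reset*.

## 4. REMARKS ON THE ALGORITHM

Since $v^k<0$, (3.4) shows that every $x^k$ is feasible and that $f(x^k)$ is nonincreasing. For this reason we have omitted from (2.2) and (3.4) the terms $\max\{h(x),0\}$ of the original formulas, which vanish by induction.

The two properties mentioned in the introduction are as follows.

**(H1)** There is $c>0$ with $cI\preceq H_k\preceq c^{-1}I$ for all $k$, and $H_{k+1}\preceq H_k$ unless iteration $k$ is a reset.

**(H2)** Every element that enters the bundle is eventually removed.

Kiwiel updates the metric by the space dilations of Shor (1979). Starting from $B=I$, he writes $H=BB^T$ and replaces $B$ by $BR$, where $R=I+(\beta-1)\xi\xi^T$, $|\xi|=1$, and $\beta\in(0,1)$ is fixed. At most $\bar M_{up}$ updates are made between reinitializations, and these occur only in Step 8. From $\beta^2I\preceq R^2\preceq I$ we get $\beta^2H\preceq BR^2B^T\preceq H$. Hence (H1) holds with $c=\beta^{2\bar M_{up}}$.

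If Step 3 removes the oldest element, each element leaves within $\bar M_g$ iterations, so (H2) holds. The original proof relies on the departure of old elements in its formula (5.14).

Finally, Steps 6 and 8 ensure that $|p^k|>\varepsilon_0$ for $k\ge1$. Put $\varepsilon_1=c\varepsilon_0^2$. By (H1) we have $|p^k|_{H_k}^2\ge c|p^k|^2$ and $|p^k|\ge c|d^k|$, and therefore

$$|v^k|\ge|p^k|_{H_k}^2\ge\max\{\varepsilon_1,\ c^2\varepsilon_0|d^k|\}\qquad(k\ge1).\tag{4.1}$$

## 5. CONVERGENCE

If the algorithm stops, then $|g_f(x^{k+1})|\le\varepsilon_0$, so its last point is $\varepsilon_0$-stationary. The theorem, like Kiwiel's, concerns infinite runs. In particular, every line search is taken to have succeeded.

**THEOREM 5.1.** *Let $f$ and $h$ be locally Lipschitz, let $\varepsilon_0>0$, and let the algorithm generate an infinite sequence $\{x^k\}$ under (H1) and (H2). Then either $f(x^k)\to-\infty$ and $\{x^k\}$ has no accumulation point, or $\{x^k\}$ converges to a feasible $\varepsilon_0$-stationary point. In particular, all accumulation points are feasible and $\varepsilon_0$-stationary, and they form a closed connected set on which $f$ is constant.*

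*Proof.* If $f(x^k)\to-\infty$, the continuity of $f$ excludes accumulation points. Assume therefore that the nonincreasing sequence $f(x^k)$ has a finite limit.

**(A) The trial steps are summable.** Put $\ell_k=|x^{k+1}-x^k|$ and $\sigma_k=\kappa^ks^k$. By (3.4) and (4.1),

$$f(x^k)-f(x^{k+1})\ge m_Lt_L^k|v^k|\ge m_Lc^2\varepsilon_0\,\ell_k\qquad(k\ge1),$$

so $\sum\ell_k<\infty$. For null and serious steps alike, Step 2, (3.3) and $\kappa^k\le\bar\kappa$ give

$$\sigma_{k+1}\le\tfrac12\sigma_k+\bar\kappa\ell_k,\qquad|y^k-x^k|\le\sigma_k+(1+\bar\kappa)\ell_k.$$

Summing the first inequality bounds every partial sum of $\sum\sigma_k$ by $2\sigma_0+2\bar\kappa\sum\ell_k$. The second then yields

$$\sum_k|y^k-x^k|<\infty.\tag{5.1}$$

Thus $x^k$ and $y^k$ converge to a common limit $\bar x$, which lies in the closed set $S$.

**(B) The errors vanish and the stored gradients approach $M(\bar x)$.** Let $\delta_k$ be the largest of the numbers $\alpha(x^{k+1},y)$ and $\operatorname{dist}(g,M(\bar x))$, taken over all elements $(y,g)$ in the bundle during Steps 4–8 of iteration $k$. We claim that

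$$\delta_k\to0.\tag{5.2}$$

Let $(z^k,q^k)$ be an element attaining the maximum, and let $j=j(k)$ be the iteration that created it. Each iteration creates at most two elements, so (H2) gives $j(k)\to\infty$. Since $z^k$ is $y^j$ or $x^{j+1}$, we have $z^k\to\bar x$.

Along the indices where this is an $f$-element, (2.1) and $\partial f(\bar x)\subset M(\bar x)$ give $\operatorname{dist}(q^k,M(\bar x))\to0$. In particular $q^k$ is bounded there, so $\alpha(x^{k+1},z^k)\to0$ by (2.2). If it is an $h$-element infinitely often, then along those indices $h(y^j)>f(y^j)-f(x^j)\to0$ by (3.2), and hence $h(\bar x)=0$. Then $\partial h(\bar x)\subset M(\bar x)$ and $h(z^k)\to0$, and the same argument applies. This proves (5.2).

All errors in the subproblems of iteration $k$, including the mean $\alpha_p^k$, lie in $[0,\delta_k]$. Hence $0\le e^{k+1}\le\delta_k$. By (5.2) the stored gradients are uniformly bounded. So are the $p^k$, being convex combinations of them and $p^0$.

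**(C) There are infinitely many resets.** Put $w_k=|p^k|_{H_k}^2$. Choose $C$ with $|g^k-p^k|_{H_k}^2\le C$ for all $k$, and fix $\mu\in(0,1]$ with $\mu C\le(1-m_R)\varepsilon_1$. For $k\ge1$, (3.1) and (3.5) give

$$\langle g^k,p^k\rangle_{H_k}\le m_R|v^k|\le m_Rw_k+\delta_{k-1}.$$

Suppose that iteration $k\ge1$ is not a reset. The vector $p^k+\mu(g^k-p^k)$, paired with an error of at most $\delta_k$, is feasible for the problem of Step 5. Using (H1) in the first line and (4.1) in the last, we obtain

$$\begin{aligned}
w_{k+1}\le|\hat p^k|_{H_k}^2&\le|p^k+\mu(g^k-p^k)|_{H_k}^2+2\delta_k\\
&\le w_k-2\mu(1-m_R)w_k+\mu^2C+2\delta_{k-1}+2\delta_k\\
&\le w_k-\mu(1-m_R)\varepsilon_1+2\delta_{k-1}+2\delta_k.
\end{aligned}$$

With only finitely many resets, (5.2) would force $w_k\to-\infty$, although $w_k\ge0$.

**(D) The limit is $\varepsilon_0$-stationary.** Let $i<k$ be consecutive resets. The value of $a^{k+1}$ tested at iteration $k$ is $\sum_{j=i+1}^k|y^j-x^j|$. For large $i$, (5.1) and the convergence of $f(x^k)$ therefore give

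$$a^{k+1}<m_a\varepsilon_1,\qquad f(x^k)-f(x^{k+1})<m_c\varepsilon_1.$$

By (4.1) both tests of Step 4 fail, so reset $k$ is caused by Step 6. It follows that $|\hat p^k|\le\varepsilon_0$, since otherwise $|\hat v^k|\ge c|\hat p^k|^2>\varepsilon_1$ and both tests of Step 6 would fail too.

Reset $i$ computed $p^{i+1}$ from the bundle alone. By induction, $\hat p^k$ is thus a convex combination of gradients stored during Steps 4–8 of iterations $i,\dots,k$. The distance to the convex set $M(\bar x)$ is a convex function, so

$$\operatorname{dist}(0,M(\bar x))\le|\hat p^k|+\operatorname{dist}(\hat p^k,M(\bar x))\le\varepsilon_0+\sup_{j\ge i}\delta_j.$$

By (C) we may let $i\to\infty$, and (5.2) gives $\operatorname{dist}(0,M(\bar x))\le\varepsilon_0$. The last assertion of the theorem follows because there is at most one accumulation point. ∎

**Remark 5.2.** The boundedness of $\{g^k\}$, a hypothesis in (Kiwiel 1981), follows from (B) whenever an accumulation point exists. If $f$ is bounded below on $S$, the second alternative of the theorem holds, even when the level sets are unbounded.

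**Remark 5.3.** From (3.4) we used only that $x^{k+1}\in S$ and $f(x^{k+1})-f(x^k)\le m_Lt_L^kv^k$. From (3.2) we used only that infinitely many $h$-elements force $h(\bar x)=0$. This remains true if $g_h$ may also be selected whenever $h(y^k)\ge0$. Hence the proof covers the version that selects $g_h$ at all infeasible trial points and never evaluates $f$ outside $S$. It likewise covers the variant with Mifflin's line search in (Kiwiel 1981, Remark 5.3). It applies without change if (2.2) is replaced by $\alpha\equiv0$.

## 6. AN EXAMPLE

We show that (H2) cannot be omitted, even for a convex problem with bounded gradients. Let $N=2$, $h\equiv-40$ and

$$f(x)=\max\{x_2+2|x_1|,\ 10x_2,\ \tfrac12x_2-16\}.$$

Put $g_\pm=(\pm2,1)$ and $q=(0,\frac12)$. Then $M(0)=\operatorname{conv}\{g_+,g_-,(0,10)\}$ has distance $1$ from the origin.

Take $\varepsilon_0=\frac14$, $m_R=\frac12$, $\bar M_g=2$, $\bar\kappa s^0\ge40$, $x^0=0$ and $H_k\equiv I$ (no metric updates). Select $g_f(0)=(0,10)$, and $g_f(0,-t)=g_+$ for small $t>0$. Let Step 3 remove the *newer* element of a full bundle. The following run consists of null steps.

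At $k=0$ take $y^0=(0,-40)$. Then $g^0=q$ with error $16$, and (3.5) reads $-21\ge-50$. With or without a reset, $(p^1,e^1)=(q,16)$.

For $k\ge1$ take $t_R^k>0$ sufficiently small. At $k=1$ this gives $g^1=g_+$ with error $0$, and (3.5) reads $-\frac12\ge-\frac{65}{8}$. If $(p^k,e^k)=(g_\pm,0)$, it gives $g^k=g_\mp$ with error $0$, and (3.5) reads $3\ge-\frac52$. In each case $P=\{(q,16),(g^k,0)\}$ and $\alpha_p^k=8$. Moreover,

$$|g^k|^2=5,\qquad\langle q,g^k\rangle+16\ge5,\qquad\langle p^k,g^k\rangle+8\ge5.$$

By (2.3), the pair $(g^k,0)$ solves the subproblems of both Step 5 and Step 8, so $(p^{k+1},e^{k+1})=(g^k,0)$.

Thus $p^k$ alternates between $g_+$ and $g_-$ for $k\ge2$, and the algorithm never stops. Every iterate equals $0$, which is not $\varepsilon_0$-stationary.
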